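# One Abort Signal Suffices for Gap-Dependent Speedup in Federated $Q$-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents in event-triggered federated $Q$-learning send two kinds of messages: an empty abort signal that ends a round, and an upload of counts and value estimates. We ask how much of the gap-dependent $1/M$ regret speedup of $M$ agents survives without the uploads. For long runs all of it does, and the signal is needed only once. We give a model-free protocol that uses at most one abort signal in total and has per-agent regret $O(H^6SA\log T/(M\Delta_{\min}))$ on every tabular episodic MDP, once $T^{1/M}$ exceeds a polynomial in the problem parameters. Before that point it keeps the single-agent gap-dependent guarantee. A black-box version shows that one signal attains exactly the same leading regret constants as unlimited communication, split evenly among the agents. Finally, we prove that the burn-in cannot be avoided by any protocol with few signals.

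## 1 Introduction

In online federated reinforcement learning (FRL), $M$ agents each interact for $T$ steps with a copy of an unknown episodic Markov decision process (MDP) with $S$ states, $A$ actions and horizon $H$. FedQ-Hoeffding (Zheng et al., 2024) divides this interaction into rounds. An agent that has collected enough new samples raises an abort signal, the server relays it, and every agent uploads $O(HS)$ scalars.

Zhang et al. (2025a) proved that the total expected regret of this algorithm is

$$O\Big(\frac{H^6SA\log(MSAT)}{\Delta_{\min}}+M\sqrt{H^7}SA\sqrt{\log(MSAT)}+MH^5SA\Big),\tag{1}$$

where $\Delta_{\min}$ is the minimum positive gap. Each agent therefore pays a $1/M$ share of the leading term, whereas worst-case bounds improve only by $1/\sqrt M$. On G-MDPs, where the optimal action is unique at every state that optimal play reaches, they also bounded the number of rounds by $O(H^2\log T)$ plus lower-order terms. Zhang et al. (2025b) refined the regret and matched this communication cost.

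In these analyses the uploads produce the speedup, and the abort signal only schedules them. We ask whether the uploads are needed.

> *Can the gap-dependent $1/M$ speedup be obtained from abort signals alone? If so, how many signals does it take?*

**Table 1.** Leading terms as $T\to\infty$, up to constants. The costs of FedQ-Hoeffding are for G-MDPs. The other entries hold for all MDPs.

| Algorithm | Regret per agent | Abort signals | Scalars sent |
|---|---|---|---|
| Independent UCB-Hoeffding (Yang et al., 2021) | $H^6SA\log T/\Delta_{\min}$ | $0$ | $0$ |
| FedQ-Hoeffding (Zhang et al., 2025a) | $H^6SA\log T/(M\Delta_{\min})$ | $H^2\log T$ | $MH^3S\log T$ |
| This work | $H^6SA\log T/(M\Delta_{\min})$ | $1$ | $0$ |

**Summary of Our Contributions.** Let $L_*=\log\big(MH^2SA/(\Delta_{\min}C_{st})\big)$, where $C_{st}$ is a minimum visiting probability under optimal play (Definition 2.2).

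**Gap-Dependent Regret (Theorem 3.1 and Corollary 3.2).** Our protocol, AuctionQ, attains the last row of Table 1 as soon as $\log T\gtrsim ML_*$. With $\lceil\log_2M\rceil$ signals, every agent has expected regret

$$O\Big(\frac{H^6SA}{\Delta_{\min}}\Big(\frac{\log T}{M}+L_*\Big)\Big)$$

for every $T$. The protocol knows neither $\Delta_{\min}$ nor $C_{st}$, and optimal actions may be tied.

**Exact Leading Constants (Theorem 3.3 and Corollary 3.4).** Given any single-agent learner with logarithmic regret, one signal reduces each agent's regret to that of a run of length $T^{1/M+o(1)}$. Consequently, further communication cannot improve the coefficient of $\log T$. To our knowledge this is new even for bandits.

**What the Uploads Buy (Theorem 3.5).** Any protocol with up to about $\sqrt S$ signals has total regret $\Omega(MSA\log S/\Delta_{\min})$ on some G-MDP. For constant $H$, this matches both the additive term and the burn-in above. The uploads of FedQ-Hoeffding thus buy the absence of $1/\Delta_{\min}$ from the $M$-dependent terms of (1).

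**Technical Novelty and Contributions.** Each agent learns alone with error probability about $T^{-1/M}$, so the probability that all agents err is about $1/T$. The difficulty is to let an agent find out that it erred. The time of one early signal carries only $O(\log T/M)$ bits, which can be far too few to describe a policy.

We compress an agent's conclusions into one integer, its *bid*. The bid adds the agent's rounded average return to a multiple of the number of actions it still uses. A descending auction reveals the largest bid with a single signal. Our key result, Lemma 4.5, shows that an agent whose bid is near the largest has reached the same conclusions as a correct agent. This holds on every MDP, including those whose gaps are too small to affect the measured returns.

## 2 Background and Problem Formulation

### 2.1 Preliminaries

**Tabular Episodic MDP.** We call $x=(s,h)$ a *node* and $z=(x,a)$ a *pair*. There are $d=HSA$ pairs. Playing $z$ yields a reward in $[0,1]$, possibly random, and a next node $x'\sim\mathbb P(\cdot\mid z)$. The optimal value functions are $V^\star$ and $Q^\star$, with $V^\star=0$ after step $H$. Initial nodes $x_1$ are i.i.d. from an unknown distribution, and $v^\star=\mathbb E V^\star(x_1)$. We write $(u)_+=\max\{u,0\}$.

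**Definition 2.1.** The gap of a pair is $\Delta(x,a)=V^\star(x)-Q^\star(x,a)$. An action is *optimal* if its gap is zero. We assume that some gap is positive and let $\Delta_{\min}\le H$ be the smallest positive gap.

**Definition 2.2.** Let $f_y(x)$ be the largest probability of reaching node $y$ from node $x$ using only optimal actions. Put

$$X^\star=\{y:\mathbb E f_y(x_1)>0\},\qquad C_{st}=\min_{y\in X^\star}\mathbb E f_y(x_1).$$

On a G-MDP this is the constant $C_{st}$ of Zhang et al. (2025a). An agent that plays only optimal actions on $X^\star$ never leaves $X^\star$ and has zero regret.

### 2.2 The Federated RL Framework

There are $M\ge2$ agents, each running a known number $U=T/H$ of episodes. As in the communication analysis of Zhang et al. (2025a), they are synchronized and there is no latency. Before episode $t$, agent $m$ selects a deterministic policy $\pi^{m,t}$, possibly at random. Its regret is

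$$\mathrm{Regret}_m(T)=\sum_{t=1}^U\big(V^\star-V^{\pi^{m,t}}\big)(x_1^{m,t}),$$

and $\mathrm{Regret}(T)=\sum_m\mathrm{Regret}_m(T)$. Under any policy, the Bellman equation telescopes to

$$\mathbb E\sum_{h=1}^H\big(r_h+\Delta(x_h,a_h)\big)=v^\star.\tag{2}$$

Hence expected regret equals the expected sum of the gaps of the pairs played.

**Definition 2.3.** In an *abort-only protocol*, each agent may raise a signal after each episode. All agents then learn whether at least one of them did so, and nothing else. The *number of signals* $K$ is the number of episodes after which this happens.

The server only relays the signal, so each agent computes its own policies.

## 3 Performance Guarantees

### 3.1 AuctionQ Algorithm

**Local Learner.** The learner combines the stages of Zhang et al. (2020) with the widest-interval action selection of Xu et al. (2021). Its inputs are nonempty action lists $\mathcal A(x)$ and a number $\iota\ge1$. It stores estimates $Q(x,a)$, initially $0$, and widths $W(x,a)$, initially $H$. Put

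$$V(x)=\max_{a\in\mathcal A(x)}Q(x,a),\qquad W(x)=\max_{a\in\mathcal A(x)}W(x,a),$$

both zero after step $H$. At node $x$, the learner plays an action in $\mathcal A(x)$ of largest width.

The visits to each pair are cut into stages of lengths $e_1=H$ and $e_{i+1}=\lfloor(1+1/H)e_i\rfloor$. Let $b_i=H\sqrt{\iota/e_i}$. At the end of an episode that completes stage $i$ of $(x,a)$, the learner sets

$$Q(x,a)\leftarrow\operatorname{avg}\big(r+V(x')\big),\qquad W(x,a)\leftarrow\min\big\{H,\ b_i+\operatorname{avg}W(x')\big\}.\tag{3}$$

The averages are over the visits of that stage, with $V(x')$ and $W(x')$ read at the time of each visit. The learner then removes actions from $\mathcal A(x)$, one at a time, as long as some action satisfies

$$Q(x,a)<V(x)-3W(x).\tag{4}$$

The lists never become empty, since a maximizer of $Q$ does not satisfy (4).

**Epochs.** Fix an integer $\lambda\ge2$, let $c_0=4\cdot10^6$, and define

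$$n_1=\big\lceil\max\{U^{1/(8M)},\ c_0MH^7SA\}\big\rceil,\qquad n_{k+1}=\min\{n_k^\lambda,\ U\}.$$

Each agent keeps *permanent lists* $\mathcal A^0(x)$, which initially contain all actions. In epoch $k$, write

$$n=n_k,\qquad N=n^8,\qquad \iota=10\log n,\qquad \epsilon=1/(10n^3).$$

The epoch lasts $2N$ episodes, and every agent proceeds as follows.

1. **Learn.** Start a fresh local learner from a copy of $\mathcal A^0$, and follow it throughout the epoch. Let $\mathcal A^1$ be its lists after episode $n^2$. Call episodes $n^2+1,\dots,N$ the *window*.

2. **Bid.** Let $X$ be the set of nodes visited in the window, and let $Z=\{(x,a):x\in X,\ a\in\mathcal A^1(x)\}$. The agent is *ready* if it played every pair of $Z$ at least $N/n$ times in the window. With $v$ the average return of episodes $1,\dots,N$, its bid is
$$\beta=\begin{cases}\lfloor v/\epsilon\rfloor+10|Z|&\text{if it is ready},\\ N&\text{otherwise.}\end{cases}$$

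3. **Auction.** Raise the signal after episode $2N-\beta$, unless it has already been raised in this epoch. From the time of the signal, read off the largest bid $\beta^\star$.

4. **Accept or discard.** At the end of the epoch, the agent *accepts* if it is ready and $\beta\ge\beta^\star-5$. It then sets $\mathcal A^0(x)\leftarrow\mathcal A^1(x)$ for all $x\in X$. Otherwise it leaves $\mathcal A^0$ unchanged.

A ready agent bids at most $10n^3H+10d<N-5$. The protocol stops after $U$ episodes in total, possibly inside an epoch. Each agent stores $O(HSA)$ numbers. We have not optimized the constants or the exponents.

### 3.2 Gap-Dependent Regret

**Theorem 3.1.** *AuctionQ always has $K\le\lceil\log_\lambda M\rceil$. On every MDP, every agent $m$ satisfies*

$$\mathbb E\,\mathrm{Regret}_m(T)=O\Big(\frac{H^6SA}{\Delta_{\min}}\min\Big\{\frac{\log T}{M}+\lambda L_*,\ \log(MSAT)\Big\}\Big),\tag{5}$$

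*and also $\mathbb E\,\mathrm{Regret}_m(T)=O\big(\sqrt{H^6SAT\log(MSAT)}\big)$.*

**Corollary 3.2.** *With $\lambda=M$, AuctionQ uses at most one signal. There is an absolute constant $c_1$ such that, whenever $\log T\ge c_1ML_*$, every agent satisfies*

$$\mathbb E\,\mathrm{Regret}_m(T)=O\Big(\frac{H^6SA\log T}{M\Delta_{\min}}\Big).$$

The required $T$ is exponential in $M$. For comparison, the term $H^2\log T$ leads the round bound of Zhang et al. (2025a) only when $\log T\gtrsim MHSA$. For shorter runs with many agents and small gaps, (1) is better than (5). We also claim no worst-case speedup.

### 3.3 Exact Leading Constants

A *single-agent learner* is a family of algorithms $\mathsf A(u)$, one for each number $u$ of episodes, that select policies as in Section 2.2. Let $R(u)$ be its expected regret on a given MDP. In this subsection $M$ is fixed.

**Theorem 3.3.** *For every single-agent learner there is an abort-only protocol with $K\le1$ and the following property. On every MDP with $R(u)=O(\log u)$, every agent satisfies*

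$$\mathbb E\,\mathrm{Regret}_m(T)\le R\big(\lceil U^{1/M}\log^2U\rceil\big)+o(1)\qquad(U\to\infty).$$

**Corollary 3.4.** *Let $c$ be a finite nonnegative function on a class of MDPs. The following are equivalent, where each bound must hold on every MDP in the class.*

1. *Some single-agent learner has $\limsup R(u)/\log u\le c$.*
2. *Some protocol with unlimited communication has $\limsup\mathbb E\,\mathrm{Regret}(T)/\log T\le c$.*
3. *Some abort-only protocol with $K\le1$ has $\limsup\mathbb E\,\mathrm{Regret}_m(T)/\log T\le c/M$ for every $m$.*
4. *Some protocol without communication has $\limsup\mathbb E\,\mathrm{Regret}(T)/\log T\le Mc$.*

Thus the first signal divides the attainable constants by exactly $M$, and later messages do not change them. In Bernoulli bandits, for example, taking $\mathsf A$ to be KL-UCB (Cappé et al., 2013) gives each agent a $1/M$ share of the optimal constant of Lai and Robbins (1985). The proofs are in Appendix C.

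### 3.4 A Lower Bound for Protocols with Few Signals

**Theorem 3.5.** *There are absolute constants $S_0,c_2>0$ such that the following holds. Let $H,A\ge2$, $S\ge S_0$, $0<\Delta\le1/8$, and $U\ge u:=\lceil S^3A/\Delta^2\rceil$. Suppose an abort-only protocol satisfies*

$$\mathbb E K\le B:=\frac{\sqrt S}{256\log(u+1)}$$

*on all MDPs of this size. Then on some G-MDP with deterministic rewards, $\Delta_{\min}=\Delta$ and $C_{st}=1/S$,*

$$\mathbb E\,\mathrm{Regret}(T)\ge c_2\,\frac{MSA\log S}{\Delta}.$$

Take $H$ constant, and take $M$, $A$ and $1/\Delta$ polynomial in $S$. Then $L_*=O(\log S)$ on these MDPs, and Theorem 3.1 with $\lambda=2$ gives total regret $O(SA(\log T+M\log S)/\Delta)$. Theorem 3.5 shows that the second term cannot be improved, even with a number of signals of order $\sqrt S/\log S$. It also shows that total regret $O(SA\log T/\Delta)$ requires $\log T=\Omega(M\log S)$, which is the condition of Corollary 3.2. The proof is in Appendix D.

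## 4 Bounding the Regret with (5)

In Sections 4.1 and 4.2 we fix an epoch and condition on the past. If the epoch is cut short, we analyze its full-length continuation. We call the epoch *safe* if, at its start, every action missing from any agent's permanent lists has gap greater than $1/n$. The lemmas are proved in Appendix B.

### 4.1 Controlling the Local Learner

For each agent and pair, generate the i.i.d. outcomes $(r,x')$ of this epoch in advance, so that each stage uses a fixed block of them. An agent is *good* if the following hold for all pairs $z$, stages $i\le2N$, nodes $y\in X^\star$ and $u\in\{n^2,N\}$:

- **(G1)** $\big|\operatorname{avg}(r+V^\star(x'))-Q^\star(z)\big|\le b_i$.
- **(G2)** $\operatorname{avg}f_y(x')\ge\sum_{x'}\mathbb P(x'\mid z)f_y(x')-\sqrt{\iota/e_i}$.
- **(G3)** $\sum_{t\le u}f_y(x_1^t)\ge uC_{st}-\sqrt{u\iota}$.

For each agent, let $g$ be the sum of the gaps it plays in episodes $1,\dots,N$, divided by $N$. Regard the initial node as the successor of a dummy pair $z_0$ that is played once per episode. Let $\mathcal E$ be the event that the following hold for all agents, pairs $z$ (including $z_0$) and nodes $y$:

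- **(E1)** $|v+g-v^\star|\le\epsilon$.
- **(E2)** If $\mathbb P(y\mid z)\ge n^{-3}$ and $z$ is played at least $N/n$ times in the window, then $y\in X$.
- **(E3)** If $\mathbb P(y\mid z)<n^{-3}$, then the transition $z\to y$ occurs fewer than $N/n^2$ times in the window.

**Lemma 4.1.** *The agents are good independently, each with probability at least $1-n^{-9}$. The event $\mathcal E$ has probability at least $1-n^{-9M}$.*

Let $W^t$ denote the widths during episode $t$, and put $\Lambda=36H^5SA\iota$. The next lemma holds on every sample path.

**Lemma 4.2.** *For all $h\le H$, $\eta>0$ and $u\le2N$,*

$$\sum_{t\le u}\big(W^t(x_h^t)-\eta\big)_+\le\frac{\Lambda}{\eta},\qquad\sum_{t\le u}W^t(x_h^t)\le2\sqrt{\Lambda u}.$$

**Lemma 4.3.** *In a safe epoch, a good agent has the following properties.*

*(a) It never removes an optimal action, and every action missing from $\mathcal A^1$ has gap greater than $1/n$.*

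*(b) In episode $t$, every action still listed at $x$ has gap at most $5W^t(x)$.*

*(c) Its sum of gaps over the first $u\le2N$ episodes is at most $\min\{100H\Lambda/\Delta_{\min},\ 10H\sqrt{\Lambda u}\}$. In particular, $g\le\epsilon$.*

The next lemma estimates visit counts without assuming that optimal actions are unique. Put

$$n_*=c_0H^7SA/(\Delta_{\min}C_{st})^2.$$

**Lemma 4.4.** *In a safe epoch with $n\ge n_*$, a good agent is ready and has $Z=\{(x,a):x\in X^\star,\ \Delta(x,a)=0\}$.*

### 4.2 What the Auction Certifies

**Lemma 4.5.** *Suppose the epoch is safe, $\mathcal E$ holds, and at least one agent is good. Then every action dropped from any agent's permanent lists has gap greater than $1/n$. In particular, the next epoch is safe.*

The two parts of the bid guard against different errors. If an agent's mistakes leave it playing a clearly bad action, its return falls and it is outbid. Otherwise it plays only pairs that a good agent has also kept. Its set $Z$ is then contained in the good agent's set, and comparing sizes detects any omission.

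**Lemma 4.6.** *Suppose the epoch is safe, $\mathcal E$ holds, all agents are good, and $n\ge n_*$. Then no agent incurs regret after this epoch.*

### 4.3 Proof of Theorem 3.1 and Corollary 3.2

**Number of signals.** Each epoch has at most one signal. For $k=\lceil\log_\lambda M\rceil\ge1$, if epoch $k+1$ starts, then $n_{k+1}^8\ge\min\{U,n_1^M\}^8\ge U$. The run therefore ends before the auction of that epoch.

**Safety.** Epoch $k+1$ starts only if $2n_k^8<U$, in which case $n_k^2\le n_{k+1}\le U$. The first epoch is safe. By Lemmas 4.1 and 4.5 and the inequality $n_k^{8M}\ge U$, some epoch is unsafe with probability at most

$$\sum_k2n_k^{-9M}\le\sum_k\frac{2}{n_kU}\le\frac1U.$$

The gaps in one episode sum to at most $H^2$. Unsafe epochs thus contribute at most $H^2$ to an agent's expected regret.

**Cost of a safe epoch.** By Lemmas 4.1 and 4.3(c), the conditional expected regret of an agent in a safe epoch $k$ is at most

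$$100H\Lambda/\Delta_{\min}+2n_k^8H^2\cdot n_k^{-9}\le G\log n_k,\qquad G=O(H^6SA/\Delta_{\min}).$$

The numbers $\log n_k$ at least double from one epoch to the next, and they never exceed $\log\max\{n_1,U\}=O(\log(MSAT))$. Summing over epochs gives the second term of the minimum in (5). Using $10H\sqrt{\Lambda U}$ in place of $100H\Lambda/\Delta_{\min}$ gives the worst-case bound.

**End of regret.** Let $k_*$ be the first epoch with $n_k\ge n_*$, or the last epoch if there is none. The safe epochs up to $k_*$ cost at most $2G\log n_{k_*}$.

Suppose there are later epochs. By Lemmas 4.1 and 4.6, they can contribute only on an event of probability at most $(M+1)n_{k_*}^{-9}$, apart from the unsafe event already counted. Since $\log U\le8M\log n_{k_*}$, their contribution is at most

$$(M+1)n_{k_*}^{-9}\cdot2G\log U\le G.$$

The expected regret is therefore $O(G\log n_{k_*})$. Finally,

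$$\log n_{k_*}\le\max\{\log n_1,\ \lambda\log n_*\},\qquad\log n_1=O\Big(\frac{\log T}{M}+L_*\Big),\qquad\log n_*=O(L_*).$$

This proves (5). If $\log T\ge c_1ML_*$ for a large enough $c_1$, then $n_1\ge n_*$. In that case $k_*=1$ and $\log n_1=O(\log T/M)$, which proves Corollary 3.2. ∎

## 5 Conclusion

For long runs, the gap-dependent $1/M$ speedup requires no pooling of counts or value tables. The factor $\log T$ pays for confidence, and independent agents can multiply their error probabilities through one comparison. A single abort signal carries out that comparison, with no loss in the leading constant. Substantial communication is needed only to obtain the speedup at shorter horizons.

Our results assume identical MDPs, a common initial distribution and synchronized episodes. We leave open whether a constant number of signals can attain the bound (5) with $\lambda=2$ for every $T$.

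## References

- Berger, J. M. (1961). A note on error detection codes for asymmetric channels. *Information and Control*.
- Bletsas, A., Khisti, A., Reed, D. P., and Lippman, A. (2006). A simple cooperative diversity method based on network path selection. *IEEE JSAC*.
- Bubeck, S., Perchet, V., and Rigollet, P. (2013). Bounded regret in stochastic multi-armed bandits. *COLT*.
- Cappé, O., Garivier, A., Maillard, O.-A., Munos, R., and Stoltz, G. (2013). Kullback–Leibler upper confidence bounds for optimal sequential allocation. *Annals of Statistics*.
- Cornejo, A. and Kuhn, F. (2010). Deploying wireless networks with beeps. *DISC*.
- Hillel, E., Karnin, Z., Koren, T., Lempel, R., and Somekh, O. (2013). Distributed exploration in multi-armed bandits. *NeurIPS*.
- Labbi, S., Tiapkin, D., Mancini, L., Mangold, P., and Moulines, E. (2025). Federated UCBVI: Communication-efficient federated regret minimization with heterogeneous agents. *AISTATS*.
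- Lai, T. L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*.
- Liang, Z., Zhang, H., and Xue, L. (2026). Provably efficient federated reinforcement learning with linear function approximation and logarithmic communication cost. arXiv:2609.00193.
- Maity, S. and Mitra, A. (2026). Robust federated Q-learning with almost no communication. arXiv:2609.20174.
- Mei, Y. (2008). Asymptotic optimality theory for decentralized sequential hypothesis testing in sensor networks. *IEEE Transactions on Information Theory*.
- Salgia, S. and Chi, Y. (2024). The sample-communication complexity trade-off in federated Q-learning. *NeurIPS*.
- Simchowitz, M. and Jamieson, K. (2019). Non-asymptotic gap-dependent regret bounds for tabular MDPs. *NeurIPS*.
- Tao, C., Zhang, Q., and Zhou, Y. (2019). Collaborative learning with limited interaction: Tight bounds for distributed exploration in multi-armed bandits. *FOCS*.
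- Wang, P.-A., Proutiere, A., Ariu, K., Jedra, Y., and Russo, A. (2020). Optimal algorithms for multiplayer multi-armed bandits. *AISTATS*.
- Xu, H., Ma, T., and Du, S. S. (2021). Fine-grained gap-dependent bounds for tabular MDPs via adaptive multi-step bootstrap. *COLT*.
- Yang, K., Yang, L. F., and Du, S. S. (2021). Q-learning with logarithmic regret. *AISTATS*.
- Yang, L., Wang, X., Hajiesmaili, M., Zhang, L., Lui, J. C. S., and Towsley, D. (2023). Cooperative multi-agent bandits: Distributed algorithms with optimal individual regret and constant communication costs. Preprint.
- Zhang, H., Zheng, Z., and Xue, L. (2025a). Gap-dependent bounds for federated Q-learning. *ICML*. arXiv:2502.02859.
- Zhang, H., Zheng, Z., and Xue, L. (2025b). Regret-optimal Q-learning with low cost for single-agent and federated reinforcement learning. *NeurIPS*. arXiv:2506.04626.
- Zhang, Z., Zhou, Y., and Ji, X. (2020). Almost optimal model-free reinforcement learning via reference-advantage decomposition. *NeurIPS*.
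- Zheng, Z., Gao, F., Xue, L., and Yang, J. (2024). Federated Q-learning: Linear regret speedup with low communication cost. *ICLR*.

---

**Organization of the appendix.** Appendix A discusses earlier work and the origin of our tools. Appendix B proves the lemmas of Section 4. Appendix C proves Theorem 3.3 and Corollary 3.4, and Appendix D proves Theorem 3.5.

## A Related Work

**Federated RL.** The online methods of Zheng et al. (2024), Labbi et al. (2025), Zhang et al. (2025a,b) and Liang et al. (2026) exchange statistics over a number of rounds logarithmic in $T$. Salgia and Chi (2024) and Maity and Mitra (2026) reduce communication for estimating $Q^\star$, where regret is not the objective. All of these methods transmit numerical estimates.

**Cooperative Bandits.** The closest results we know are for bandits. Wang et al. (2020) match the centralized asymptotic regret with finite expected communication. In their method a leader does all the exploration and announces its empirically best arms. Yang et al. (2023) obtain order-optimal individual regret with a number of messages that is independent of $T$ but depends on the agents, arms and gaps. Theorem 3.3 obtains the exact constant and an even split together, using one empty message. Hillel et al. (2013) and Tao et al. (2019) study how the number of rounds limits the speedup in best-arm identification.

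**Borrowed Ideas.** Several ingredients come from other settings.

- Multiplying error probabilities through agreement among local tests appears in decentralized sequential detection (Mei, 2008).
- Bubeck et al. (2013) showed that knowing the optimal value and a lower bound on the gap permits bounded bandit regret. This suggests comparing values instead of policies.
- Definition 2.3 is a single-hop beeping model (Cornejo and Kuhn, 2010).
- Finding a maximum with timers is the Dutch auction, used for relay selection by Bletsas et al. (2006).
- Detecting one-sided errors by a count is the principle of Berger codes (Berger, 1961).
- Lemma 4.2 is a clipping argument in the manner of Simchowitz and Jamieson (2019). It plays the role of Lemma 4.1 of Zhang et al. (2025a).

## B Proofs of the Lemmas in Section 4

### B.1 Proof of Lemma 4.1

Being good depends only on an agent's own outcomes and initial nodes, which gives independence. Conditions (G1)–(G3) comprise at most $2Nd(2+d)+2d\le n^{11}$ one-sided inequalities. By Hoeffding's inequality, each fails with probability at most $e^{-2\iota}=n^{-20}$.

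By (2), $v+g$ is an average of $N$ variables in $[0,2H^2]$, each with conditional mean $v^\star$. The Azuma–Hoeffding inequality bounds the failure probability of (E1), for one agent, by $2\exp(-n^2/(200H^4))$.

Fix an agent and a transition $z\to y$. Condition (E2) fails with probability at most $(1-n^{-3})^{n^7}\le e^{-n^4}$. Condition (E3) fails with probability at most

$$\Pr\big(\mathrm{Bin}(N,n^{-3})\ge n^6\big)\le(e/n)^{n^6}\le e^{-n^4}.$$

Since $n\ge c_0MH^7SA$, a union bound gives $\Pr(\mathcal E^c)\le n^3\exp(-c_0Mn/200)\le n^{-9M}$. ∎

### B.2 Proof of Lemma 4.2

All widths are at most $H$, so we may assume $\eta\le H$. Put

$$\eta_h=\frac{(H-h+1)\eta}{H},\qquad F_h=\sum_{t\le u}\big(W^t(x_h^t)-\eta_h\big)_+,\qquad F_{H+1}=0.$$

By the action rule, $W^t(x_h^t)=W^t(x_h^t,a_h^t)$. The first stage of each pair contributes at most $H^2$ to $F_h$. By (3) and convexity, a visit in stage $i+1$ contributes at most

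$$\Big(b_i-\frac\eta H\Big)_++\frac1{e_i}\sum_{t\in\text{stage }i}\big(W^t(x_{h+1}^t)-\eta_{h+1}\big)_+.$$

There are at most $e_{i+1}\le(1+1/H)e_i$ such visits. Hence

$$F_h\le SA\Big(H^2+2\sum_{i:\,b_i>\eta/H}e_ib_i\Big)+\Big(1+\frac1H\Big)F_{h+1}.$$

The sum runs over stages with $e_i<H^4\iota/\eta^2$. Since $e_{i+1}\ge(1+\frac1{2H})e_i$ and $(1+\frac1{2H})^{-1/2}\le1-\frac1{6H}$, these stages satisfy $\sum_i\sqrt{e_i}\le6H^3\sqrt\iota/\eta$. As $e_ib_i=H\sqrt{\iota e_i}$, the first term above is at most $13H^4SA\iota/\eta$.

Unrolling the recursion gives $F_h\le13eH^5SA\iota/\eta\le\Lambda/\eta$. The first claim follows because $\eta_h\le\eta$. The second follows from $\sum_{t\le u}W^t(x_h^t)\le u\eta+\Lambda/\eta$ with $\eta=\sqrt{\Lambda/u}$. ∎

### B.3 Proof of Lemma 4.3

We show by induction over updates and removals that all optimal actions are listed and $|Q-Q^\star|\le W$ for every pair. This holds initially because the epoch is safe. Whenever it holds, $|V(x)-V^\star(x)|\le W(x)$ for all $x$.

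After an update, (G1) and the induction hypothesis give

$$|Q(z)-Q^\star(z)|\le b_i+\operatorname{avg}W(x').$$

The left side is also at most $H$, so the update preserves the hypothesis. An action removed by (4) satisfies

$$Q^\star(x,a)\le Q(x,a)+W(x)<V(x)-2W(x)\le V^\star(x)-W(x).$$

Its gap therefore exceeds $W(x)>0$, and the induction is complete.

Up to the end of episode $n^2$, every completed stage has $e_i\le n^2$, so every width is at least $1/n$. Together with safety, this proves (a).

An action that does not satisfy (4) has $Q^\star(x,a)\ge V(x)-4W(x)\ge V^\star(x)-5W(x)$. This proves (b).

By (b), and because every positive gap is at least $\Delta_{\min}$,

$$\Delta(x_h^t,a_h^t)\le\min\Big\{10\big(W^t(x_h^t)-\Delta_{\min}/10\big)_+,\ 5W^t(x_h^t)\Big\}.$$

Summing over $t$ and $h$ with Lemma 4.2 gives both bounds in (c). Finally,

$$g\le10\sqrt{360H^7SA\log n}\,/\,n^4\le\epsilon,$$

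since $n^2/\log n\ge n\ge c_0H^7SA$. ∎

### B.4 Proof of Lemma 4.4

Fix $y\in X^\star$ and $u\in\{n^2,N\}$. Let $w_u=4\sqrt{\Lambda/u}/C_{st}$. Since $\log n\le n$ and $n\ge n_*$,

$$w_u^2\le\frac{5760H^5SA}{nC_{st}^2}<\Big(\frac{\Delta_{\min}}{5H}\Big)^2<1.$$

We first prove that

$$\min_{t\le u}W^t(y)\le w_u.\tag{6}$$

Let $w=\min\{1,\min_{t\le u}W^t(y)\}$. We claim that $W^t(x)\ge wf_y(x)$ for all nodes $x$ and all $t\le u$. This is immediate at the step of $y$ and at later steps. For an earlier node $x$, we use backward induction on the step. Choose an optimal action $a$ attaining $f_y(x)$, which is listed by Lemma 4.3(a). Either $W^t(x,a)=H$, or (3) and (G2) give

$$W^t(x,a)\ge b_i+w\operatorname{avg}f_y(x')\ge b_i+wf_y(x)-w\sqrt{\iota/e_i}\ge wf_y(x).$$

This proves the claim.

The inequality $w_u<1$ implies $\sqrt{u\iota}\le uC_{st}/2$. By (G3) and Lemma 4.2,

$$\frac{wuC_{st}}2\le\sum_{t\le u}W^t(x_1^t)\le2\sqrt{\Lambda u}.$$

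Thus $w\le w_u<1$, which proves (6).

Apply (6) with $u=n^2$. By Lemma 4.3(a,b), $\mathcal A^1(y)$ is exactly the set of optimal actions for every $y\in X^\star$. The agent therefore stays in $X^\star$ throughout the window.

Now apply (6) with $u=N$. Every optimal action at $y$ has completed, by episode $N$, a stage with $b_i\le w_N$. That stage has length

$$e_i\ge\frac{H^2\iota}{w_N^2}=\frac{NC_{st}^2}{576H^3SA}\ge\frac{2N}{n}.$$

At most $n^2\le N/n$ of these visits precede the window. Hence $X=X^\star$, the set $Z$ is as stated, and the agent is ready. ∎

### B.5 Proof of Lemma 4.5

Let agent $j$ be good and let agent $m$ accept. We use subscripts for their quantities. Since $\beta_j\le\beta^\star\le\beta_m+5<N$, agent $j$ is ready. Therefore

$$10|Z_j|+\frac{v_j}{\epsilon}-1\le10|Z_m|+\frac{v_m}{\epsilon}+5.$$

By (E1) and Lemma 4.3(c), we have $v_j\ge v^\star-2\epsilon$ and $v_m\le v^\star+\epsilon-g_m$. It follows that

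$$0\le\frac{g_m}{\epsilon}\le10\big(|Z_m|-|Z_j|\big)+9.\tag{7}$$

This has two consequences. First, $|Z_m|\ge|Z_j|$. Second, $g_m\le(10d+9)\epsilon\le2d/n^3$. Agent $m$ played each pair of $Z_m$ at least $N/n$ times, so

$$\Delta(z)\le ng_m\le2d/n^2\le1/n\qquad\text{for all }z\in Z_m.\tag{8}$$

We now prove $Z_m\subseteq Z_j$ by induction on the step. Let $(y,a)\in Z_m$. Agent $m$ visited $y$ at least $N/n$ times in the window. At most $SA\le n$ pairs can precede $y$, so some pair $z$ led to $y$ at least $N/n^2$ times. By (E3), $\mathbb P(y\mid z)\ge n^{-3}$.

Either $z=z_0$, or $z\in Z_m$ and hence $z\in Z_j$ by induction. In both cases agent $j$ played $z$ at least $N/n$ times in the window. By (E2), $y\in X_j$. By (8) and Lemma 4.3(a), $a\in\mathcal A^1_j(y)$. Thus $(y,a)\in Z_j$.

Since $|Z_m|\ge|Z_j|$, we conclude that $Z_m=Z_j$. Hence $\mathcal A^1_m(x)=\mathcal A^1_j(x)$ for all $x\in X_m$. Every action that agent $m$ drops is missing from $\mathcal A^1_j$, so its gap exceeds $1/n$ by Lemma 4.3(a). The next epoch is safe because $n_{k+1}\ge n_k$. ∎

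### B.6 Proof of Lemma 4.6

By Lemma 4.4, all agents are ready and have the same set $Z$. By (E1) and Lemma 4.3(c), all average returns lie in $[v^\star-2\epsilon,v^\star+\epsilon]$. The bids therefore differ by at most $3$, and every agent accepts. Its permanent lists on $X^\star$ then contain only optimal actions. These lists never grow, so it incurs no further regret. ∎

## C Proofs of Theorem 3.3 and Corollary 3.4

### C.1 Proof of Theorem 3.3

In this proof, let

$$n=\lceil U^{1/M}\log^2U\rceil,\qquad J=\lceil\log^2U\rceil,\qquad\epsilon=H/\sqrt{\log U}.$$

It suffices to define the protocol for large $U$, where $n+2J<U$. Each agent acts as follows, using independent randomness.

1. Run $\mathsf A(n)$. Let $\hat\pi$ be the policy used in a uniformly random episode of this run.
2. Play $\hat\pi$ for $J$ episodes. With $v$ their average return, set $\beta=\lfloor v/\epsilon\rfloor\le J$.
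3. Play $\hat\pi$ for $J$ more episodes. Raise the signal after episode $n+2J-\beta$, unless it has already been raised. This reveals the largest bid $\beta^\star$.
4. If $\beta\ge\beta^\star-2$, play $\hat\pi$ until the end. Otherwise run $\mathsf A(U-n-2J)$ afresh.

Fix an MDP with $R(u)=O(\log u)$. Call a policy *wrong* if its expected return is below $v^\star$. If no deterministic policy is wrong, the regret is zero. Otherwise, let $\gamma>0$ be the smallest shortfall among the finitely many wrong deterministic policies.

The expected shortfall of $\hat\pi$ is $R(n)/n$. The agents' policies are therefore wrong independently, each with probability at most

$$q=\frac{R(n)}{n\gamma}=O\Big(\frac{U^{-1/M}}{\log U}\Big).$$

By Hoeffding's inequality, with probability at least $1-2MU^{-2}$ every agent's $v$ is within $\epsilon$ of the expected return of its $\hat\pi$. Work on this event, with $U$ so large that $5\epsilon<\gamma$.

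An agent whose policy is not wrong has $v\ge v^\star-\epsilon$, and every agent has $v\le v^\star+\epsilon$. Such an agent thus keeps its policy. If at least one such agent exists, then every agent with a wrong policy has

$$\beta^\star-\beta>(\gamma-2\epsilon)/\epsilon-1>2,$$

and restarts. Consequently,

$$\mathbb E\,\mathrm{Regret}_m(T)\le R(n)+q\big(2JH+R(U-n-2J)\big)+HU\big(q^M+2MU^{-2}\big).$$

The second term is $O(U^{-1/M}\log U)$. The third is $O((\log U)^{-M}+U^{-1})$. Both tend to zero. ∎

### C.2 Proof of Corollary 3.4

Statement 1 implies statement 3 by Theorem 3.3, since $\log n/\log T\to1/M$. Statement 3 implies statement 2 by summing over agents.

To derive statement 1 from statement 2, let a single agent with $u$ episodes simulate all $M$ agents in turn, with $U=\lceil u/M\rceil$, and stop when its episodes run out. Its regret is at most their total regret, and $\log(HU)/\log u\to1$.

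Statement 1 implies statement 4 by running independent copies. Conversely, a single agent can imitate a uniformly chosen agent of a protocol without communication. Its expected regret is a $1/M$ share of the total. ∎

## D Proof of Theorem 3.5

We show that a lone learner has small regret only with probability $e^{-\Omega(\sqrt S)}$ on typical data. We then take a union bound over the signal sequences that an agent could hear.

### D.1 The Instances

The initial state is uniform on the $S$ states, and the reward at step 1 is zero. For $\theta\in\{1,\dots,A\}^S$, action $a$ in initial state $s$ leads to a state $s_+$ with probability

$$\begin{cases}1/2&\text{if }a=1,\\ 1/2+2\Delta&\text{if }a=\theta_s\ne1,\\ 1/2-2\Delta&\text{otherwise,}\end{cases}$$

and to a state $s_-$ with the remaining probability. At every later node, action 1 has reward $1/2$, except that its reward at $(s_+,2)$ is $1$. The other actions at these nodes have reward zero, and all actions lead to one fixed state.

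The unique optimal action at $(s,1)$ is $\theta_s$. Each instance is a G-MDP with $\Delta_{\min}=\Delta$, and $C_{st}=1/S$ for $S\ge4$.

Draw the coordinates of $\theta$ independently. Let $\theta_s=1$ with probability $1/2$, and otherwise let $\theta_s$ be uniform on $\{2,\dots,A\}$. All probabilities below include this draw.

### D.2 A Typical Event

Fix an agent. Generate in advance its first $u$ initial states and a sequence of outcomes for each pair at step 1. For $a\ge2$, let $L_{s,a}(j)$ be the likelihood ratio of success probability $1/2+2\Delta$ against $1/2-2\Delta$, based on the first $j$ outcomes of $(s,a)$. Put

$$\ell=\frac{\log S}{352\Delta^2},\qquad D_0=\frac{\ell S(A-1)}8.$$

Call $(s,a)$ *plausible* if $\theta_s=1$, $a\ge2$, and $L_{s,a}(j)\ge S^{-1/2}$ for all integers $0\le j\le\ell$.

Given $\theta_s=1$, the process $1/L_{s,a}(j)$ is a product of independent nonnegative factors with mean

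$$1+\frac{16\Delta^2}{1/4-4\Delta^2}\le1+88\Delta^2.$$

It is thus a submartingale. By Doob's inequality, $(s,a)$ fails to be plausible with conditional probability at most $S^{-1/2}e^{88\Delta^2\ell}=S^{-1/4}$.

Let $\mathcal T$ be the event that

- at least $S(A-1)/4$ pairs are plausible, and
- each state occurs at least $u/(2S)$ times among the first $u$ initial states.

The number of plausible pairs, divided by $A-1$, is a sum of $S$ independent variables in $[0,1]$, each with mean at least $(1-S^{-1/4})/2$. Also $u/S\ge S^2$. The Hoeffding and Chernoff bounds give $\Pr(\mathcal T)\ge7/8$ when $S_0$ is large enough.

### D.3 A Fixed Signal Sequence

Fix $\tau\in\{0,1\}^u$. Run the agent on its pregenerated data and random seed, telling it that the signal sequence is $\tau$. Where $\tau$ is inconsistent with the protocol, define its behavior arbitrarily. This gives a lone learner that coincides with the real agent whenever the true signal sequence is $\tau$.

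Let $D_\tau$ be the number of its first $u$ episodes in which its first action is not optimal. Let $\hat\theta_s$ be the action it plays most often at $(s,1)$ in these episodes. Let $L_{s,a}$ be the likelihood ratio based on the outcomes of $(s,a)$ that it has seen. Let $F_\tau$ be the event that at least $S(A-1)/8$ pairs satisfy

$$\hat\theta_s=1,\qquad a\ge2,\qquad L_{s,a}\ge S^{-1/2}.$$

Both $\hat\theta$ and $F_\tau$ are determined by the lone learner's history $\mathcal H_\tau$, in which we include its seed.

Suppose that $\mathcal T$ holds and $D_\tau\le D_0$. Since $u/(2S)>2D_0$, we have $\hat\theta=\theta$. Plausible pairs are suboptimal, so at most $D_0/\ell=S(A-1)/8$ of them are played more than $\ell$ times. Hence $F_\tau$ holds.

Given $\mathcal H_\tau$, the coordinates of $\theta$ remain independent, because both the prior and the likelihood factor over initial states. Let $\phi_s$ be the fraction of actions $a\ge2$ with $L_{s,a}\ge S^{-1/2}$. Bayes' rule gives

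$$\Pr(\theta_s=1\mid\mathcal H_\tau)=\Big(1+\frac1{A-1}\sum_{a\ge2}L_{s,a}\Big)^{-1}\le\Big(1+\frac{\phi_s}{\sqrt S}\Big)^{-1}\le\exp\Big(-\frac{\phi_s}{2\sqrt S}\Big).$$

On $F_\tau$, we have $\sum_{s:\hat\theta_s=1}\phi_s\ge S/8$, and so $\Pr(\theta=\hat\theta\mid\mathcal H_\tau)\le e^{-\sqrt S/16}$. Therefore

$$\Pr(\mathcal T,\ D_\tau\le D_0)\le\Pr(F_\tau,\ \theta=\hat\theta)\le e^{-\sqrt S/16}.\tag{9}$$

### D.4 Completing the Proof

Let $D$ be the number of the real agent's first $u$ episodes in which its first action is not optimal. By Markov's inequality, $\Pr(K>8B)\le1/8$. At most $(u+1)^{8B}=e^{\sqrt S/32}$ sequences $\tau$ contain at most $8B$ signals. The event $\mathcal T$ does not depend on $\tau$, so (9) yields

$$\Pr(D\le D_0)\le\frac18+\frac18+e^{-\sqrt S/32}\le\frac12$$

when $S_0$ is large enough. Averaged over $\theta$, the agent's expected regret is therefore at least

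$$\frac{\Delta D_0}{2}=\frac{S(A-1)\log S}{5632\,\Delta}.$$

This holds for every agent under the same prior. Summing over the $M$ agents and choosing a value of $\theta$ that attains at least the average proves the theorem. ∎
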